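# Exact Gaussian Noise Thresholds for Eigenvalue-Clipped CoCoSSC and Other Spectral Corrections of Sparse Subspace Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** CoCoSSC [SI20] debiases the Gram matrix, makes it positive semidefinite, and then runs Lasso self-regression. As implemented, its second step clips the negative eigenvalues. We find the Gaussian noise level $\sigma$, with its exact constant, at which this estimator loses the subspace detection property. Failure holds for all values of the regularization parameter at once.

We treat $N=O(n)$ points in $\mathbb R^n$, shared equally among $L\to\infty$ well-conditioned, nearly orthogonal subspaces of dimension $d=N^{o(1)}$, with polynomially many points on each. The threshold has order $\sigma^4\asymp n/(d+\log N)$, with or without the correction. When $N=o(n)$, clipping multiplies the critical $\sigma$ by about $1.330$ if $L$ is polynomially smaller than $\sqrt N$, and by about $0.940$ if $L$ is polynomially larger. In the second regime, no correction in a broad class of monotone spectral maps beats the uncorrected Lasso.

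Section 1 states the results, and Sect. 2 derives the main theorem from six lemmas. Section 3 evaluates the constants. Section 4 contains the remaining proofs, and Sect. 5 lists what is left open.

## 1 Main Results About Corrected Gram Matrices

We observe $X=Y+Z\in\mathbb R^{n\times N}$. The columns $y_i$ of $Y$ are unit vectors on a union of subspaces. The noise $Z$ is independent of $Y$ and has independent $N(0,\sigma^2/n)$ entries, with $\sigma$ known. Given a matrix $A\succeq0$ and $\lambda>0$, self-regression computes

$$c_i\in\arg\min_{c\in\mathbb R^N,\ c(i)=0}\ \|c\|_1+\frac\lambda2(e_i-c)^\top A(e_i-c),\qquad i\in[N].\tag{1}$$

**Definition 1.1 (Subspace Detection Property (SDP), [WX16])** A solution $\{c_i\}$ has the SDP if each $c_i$ is non-zero and is supported on the cluster of $i$.

Lasso SSC takes $A=X^\top X$. CoCoSSC, which is modelled on CoCoLasso [DZ17], forms $\widetilde\Sigma=X^\top X-\sigma^2I$ and picks $A$ from

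$$\mathfrak S=\{A\succeq0:\ |A_{jk}-\widetilde\Sigma_{jk}|\le\Delta_{jk}\text{ for all }j,k\}.$$

The implementation in [SI20, Sect. 9.3] runs alternating projections from $\widetilde\Sigma$ with very large tolerances. The first projection is the positive part $\widetilde\Sigma_+$, which is within $\sigma^2$ of $\widetilde\Sigma$ in operator norm. So when all tolerances are at least $\sigma^2$, the output is $\widetilde\Sigma_+$. We call this *clipping*. The narrow tolerances used in the theorems of [SI20] are treated in Sect. 1.3.

Put

$$\gamma_N=N/n,\qquad \epsilon=\sigma^2/\sqrt n,\qquad b=\epsilon\sqrt N,\qquad H=\widetilde\Sigma/b.$$

Suppose $\gamma_N\to\gamma\in[0,\infty)$. The empirical spectral law of $H_0=(Z^\top Z-\sigma^2I)/b$ converges weakly in probability to a law $\mu_\gamma$ with mean $0$ and variance $1$ [MP67, BY88]. For $\gamma>0$ this is the standardized Marchenko–Pastur law, and $\mu_0$ is the semicircle law on $[-2,2]$. Throughout, $\xi\sim\mu_\gamma$.

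**Definition 1.2 (Spectral Correction)** A spectral correction is a matrix $A=bf(H)+\tau I$, where:

- $f$ is a fixed non-decreasing Lipschitz function, not constant on the support of $\mu_\gamma$, and $f(x)-x$ is constant for large $x$;
- $\tau$ is deterministic and $\tau\ge-bf(-\gamma_N^{-1/2})$.

The last condition ensures $A\succeq0$, because $H\succeq-\gamma_N^{-1/2}I$. Clipping is $f(x)=x_+$, $\tau=0$. Lasso SSC is $f(x)=x$, $\tau=\sigma^2$. A larger $\tau$ gives the elastic net variant of [YLRV16].

### 1.1 The Non-Uniform Semi-Random Model

We use the model of [SI20, Definition 9.2] with clusters of equal size.

**Definition 1.3** There are $L$ clusters of $m=N/L$ points. A point of cluster $\ell$ is $y_i=U_\ell\alpha_i$, where $U_\ell\in\mathbb R^{n\times d}$ has orthonormal columns. The $\alpha_i$ are independent, and identically distributed within each cluster. Their densities with respect to the uniform law on the unit sphere lie between fixed positive constants $\underline C$ and $\overline C$.

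As $N\to\infty$, we refer to the following assumptions.

- **(A1)** $L\to\infty$, $d=N^{o(1)}$, $\gamma_N\to\gamma\in[0,\infty)$, and $\log m/\log N\to\beta\in(0,1]\setminus\{1/2\}$.
- **(A2)** All $Ld$ singular values of $[U_1,\dots,U_L]$ stay in a fixed compact subset of $(0,\infty)$.
- **(A3)** $\max_{k\ne\ell}\|U_k^\top U_\ell\|\to0$.

The correction enters the threshold through two positive numbers,

$$v=\operatorname{Var}f(\xi),\qquad \kappa=\begin{cases}1,&\beta>1/2,\\ \mathbb E[\xi f(\xi)],&\beta<1/2.\end{cases}$$

The geometry enters through $J(u)=-\frac{d-1}2\log(1-u^2)$, defined for $0\le u<1$, and

$$s_*=\sup_{u:\,J(u)\le\log m}\ \frac{u}{2\sqrt{\log N}-\sqrt{2\log m-2J(u)}}.\tag{2}$$

**Theorem 1.1 (The Exact Threshold)** *Assume (A1) and (A2), and let $A$ be a spectral correction. Define*

$$\sigma_*^4=\frac{\kappa^2}{v}\,n\,s_*^2,$$

*and let $\sigma^4=q\,\sigma_*^4$ for a fixed $q>0$.*

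*(a) If $q<1$ and (A3) holds, there is a deterministic $\lambda$ such that, with probability tending to one, every solution of (1) has the SDP.*

*(b) If $q>1$, then with probability tending to one there is no $\lambda>0$ for which a solution of (1) has the SDP.*

Part (b) includes mutually orthogonal subspaces, and it allows $\lambda$ to be chosen by an oracle that knows the clusters.

**Remark 1.1** We always have $s_*^2\asymp1/(d+\log N)$, and

$$s_*^2\sim\frac1{(2-\sqrt{2\beta})^2\log N}\quad\text{if }d\ll\log N,\qquad s_*^2\sim\frac{\beta}{(2-\beta)\,d}\quad\text{if }d\gg\log N.$$

For the first formula, let $u\to1$ in (2). For the second, put $u=w\sqrt{\log N/d}$ and maximize $w/(2-\sqrt{2\beta-w^2})$. In particular, if $L=N^{o(1)}$ and $d\gg\log N$, the threshold of Lasso SSC is $\sigma^4\sim n/d$.

**Corollary 1.1 (The Value of the Correction)** *Assume (A1)–(A3), and let $\sigma_0=(ns_*^2)^{1/4}$ be the threshold of Lasso SSC.*

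*(i) If $\beta>1/2$, clipping has $\sigma_*/\sigma_0=\operatorname{Var}(\xi_+)^{-1/4}>1$.*

*(ii) If $\beta<1/2$, every spectral correction has $\sigma_*/\sigma_0=\operatorname{Corr}(\xi,f(\xi))^{1/2}\le1$. Equality requires $f$ to be affine on the support of $\mu_\gamma$, so clipping is strictly worse than no correction.*

Part (i) holds because $x\mapsto x_+$ is $1$-Lipschitz and shortens some distances on the support. Part (ii) is the Cauchy–Schwarz inequality.

The earlier guarantees are sufficient conditions, valid over wider parameter ranges than ours. For CoCoSSC with narrow tolerances, [SI20, Theorem 9.1] requires $\sigma^4\lesssim n/(d^3\log^2N)$. For Lasso SSC, [SEC14] allows bounded $\sigma$, and [WX16] allows $\sigma^4$ of order $n/d^2$ up to logarithms. Nearest-neighbor thresholding reaches $n/d$ up to logarithms [HB15]. Under (A1)–(A3), Theorem 1.1 gives the correct dependence on $d$, the logarithm and the constant, together with a matching converse. Corollary 1.1 shows that clipping changes only the constant.

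**Remark 1.2** The signal eigenvalues are $N^{\beta+o(1)}$, and the noise bulk has width $N^{1/2+o(1)}$. So $\beta=1/2$ is the spiked-matrix transition of [BBP05]. Above it, clipping shrinks the noise and spares the signal. Below it, clipping shrinks both.

For $\beta>1/2$, taking $f(x)=(x-a)_+$ with $a$ close to the upper edge of $\mu_\gamma$ makes the gain as large as desired. This agrees with the known strength of spectral denoising [CLC+21].

### 1.2 The Fully Random Model

**Corollary 1.2** *If (A1) holds and the subspaces are independent and uniformly distributed, the conclusions of Theorem 1.1 and Corollary 1.1 hold.*

Indeed, the $U_\ell$ can be obtained by orthonormalizing the blocks of an $n\times Ld$ Gaussian matrix. Since $Ld/n\to0$, all singular values of $[U_1,\dots,U_L]$ tend to $1$ in probability. This gives (A2) and (A3).

### 1.3 Narrow Tolerances

The theorems of [SI20] concern every $A\in\mathfrak S$ when the tolerances are small. Two deterministic examples limit such guarantees. They also apply to missing data, where each entry is observed with probability $\rho$. Write $G=Y^\top Y$ and $\chi=\max_{k\ne\ell}\|U_k^\top U_\ell\|_F$.

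**Proposition 1.1** *Let $L\ge2$. Let the tolerance be $\Delta$ off the diagonal and $\Delta'\ge\Delta$ on it. Suppose each entry of $\widetilde\Sigma-G$ is at most half its tolerance in absolute value.*

*(a) If $\Delta>2\chi+2\max_{j\ne k}|G_{jk}|$, some $A\in\mathfrak S$ violates the SDP for every $\lambda$.*

*(b) Let $d=1$ and $m=2$. Suppose two of the lines have affinity $\chi$ and all other pairs are orthogonal. If $\Delta'(\chi+\min\{\Delta,1\})(1-1/\lambda)>40$, some $A\in\mathfrak S$ violates the SDP at $\lambda$.*

Theorem 9.1 of [SI20] takes $\Delta\asymp\sigma^2\sqrt{\log N/n}$. If $\chi^2\lesssim\log N/(d+\log N)$, part (a) therefore applies once $\sigma^4\ge Cn/(d+\log N)$. This is the same order as in Theorem 1.1.

For incoherent lines, Theorem 9.2 of [SI20] takes $\Delta\asymp\log N/(\rho\sqrt n)$ and $\Delta'\asymp\Delta/\sqrt\rho$. For fixed $\lambda>1$, part (b) then applies when $\rho$ is below a small multiple of

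$$\max\{(\chi\log N)^{2/3}n^{-1/3},\ (\log N)^{4/5}n^{-2/5}\}.$$

So neither exponent of $n$ in that theorem can be improved for its stated tolerances.

## 2 Proofs

Assume (A1) and (A2). Write $t=1/\lambda$, $\zeta=\epsilon\sqrt{\log N}$ and $s=\epsilon\sqrt v/\kappa=\sqrt q\,s_*$. By Remark 1.1,

$$\zeta\asymp\min\{1,\sqrt{\log N/d}\}=N^{o(1)},\qquad b=N^{1/2+o(1)},\qquad\sigma^2\gtrsim b.\tag{3}$$

Let $G=\sum_{a\le r}\theta_aw_aw_a^\top$ be the spectral decomposition, with $\theta_a>0$. Let $V$ be the row space of $Y$, and let $P$ and $P_\perp$ project onto $V$ and $V^\perp$. We use the norm

$$\|u\|_*=\|u\|+\|Yu\|/\sigma.$$

An estimate holds *whp* if it fails with probability at most $N^{-20}$ outside one exceptional event of probability $o(1)$, common to all estimates. Thus any $N^{10}$ such estimates hold together with probability tending to one. Every $o(\cdot)$ term is deterministic and uniform over indices. Standard concentration and net bounds are taken from [Ver18].

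### 2.1 Noise Characterization After the Correction

**Lemma 2.1** *The following hold outside an event of probability $o(1)$.*

1. *$r=Ld=o(N)$ and $\theta_a\asymp m/d$.*
2. *If $\mathcal I$ is empty, a singleton or a union of clusters, and $j\notin\mathcal I$, then the projection of $e_j$ onto $V+\mathbb R^{\mathcal I}$ has $\|\cdot\|_*=o(1)$.*
3. *$|G_{jk}|\lesssim\zeta$ for $j\ne k$. Under (A3), $G_{jk}=o(\zeta)$ for $j,k$ in different clusters.*
4. *$H\succeq-3I$.*

Let $h(x)=f(x)-x$. By item 4 we may replace $h(x)$ by $h(\max\{x,-3\})$, and we do so from now on. Then $h$ is bounded, Lipschitz, and constant on each side of a compact interval, and

$$A=\tau I+\widetilde\Sigma+b\,h(H).$$

The next three lemmas are conditional on any $Y$ satisfying items 1–3.

**Lemma 2.2 (The Mean)** *We have $\mathbb E[A\mid Y]=\phi I+\bar G$, where $\phi=\tau+b(\mathbb Ef(\xi)+o(1))\gtrsim b$. The matrix $\bar G$ has range $V$ and satisfies*

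$$\bar G\succeq\tfrac\kappa2G,\qquad\bar G_{jj}=O(1),\qquad\bar G_{jk}=\kappa G_{jk}+o(\zeta)\quad(j\ne k).$$

**Lemma 2.3 (The Fluctuation)** *Let $W=A-\mathbb E[A\mid Y]$.*

1. *For $u,w$ determined by $Y$, whp $|u^\top Ww|\lesssim\zeta\|u\|_*\|w\|_*$.*
2. *Whp, $\|P_\perp Wu\|\lesssim b\|u\|_*$ for all $u$.*
3. *Whp, $u^\top Au\ge(\phi-o(b))\|u\|^2+\frac\kappa4\|Yu\|^2$ for all $u$ supported on a single cluster.*

In particular, whp,

$$A_{jj}=\phi+O(1),\qquad|A_{jk}|\lesssim\zeta\quad(j\ne k).\tag{4}$$

**Lemma 2.4 (Gaussian Coupling)** *Let $\mathcal I$ be a singleton or a union of clusters, with $|\mathcal I|=o(N)$. Put $\mathcal K=V+\mathbb R^{\mathcal I}$ and $\mathcal M=\mathcal K^\perp$. Let $\mathcal F$ be the $\sigma$-field generated by $Y$ and $P_{\mathcal K}AP_{\mathcal K}$.*

1. *If $u\in\mathcal K$ is $\mathcal F$-measurable, then whp $\|P_{\mathcal M}Au\|_\infty\lesssim\zeta\|u\|_*$.*
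2. *On an enlarged probability space there are independent standard normals $g_{ji}$, for $j\notin\mathcal I$ and $i\in\mathcal I$, that are independent of $\mathcal F$ and satisfy whp*

$$(P_{\mathcal M}Ae_i)_j=\kappa s\,g_{ji}+o(\zeta),\qquad A_{ji}=\kappa(G_{ji}+s\,g_{ji})+o(\zeta).\tag{5}$$

### 2.2 Optimality and a Deterministic Success Condition

A vector $c$ with $c(i)=0$ solves (1) if and only if

$$|(A(e_i-c))_j|\le t\ \text{ for all }j\ne i,\qquad(A(e_i-c))_j=t\operatorname{sgn}c(j)\ \text{ when }c(j)\ne0.\tag{6}$$

Multiplying by $c$ gives

$$c^\top Ae_i=c^\top Ac+t\|c\|_1.\tag{7}$$

Hence a non-zero solution supported on a set $T$ forces $t\le\max_{k\in T\setminus\{i\}}|A_{ki}|$.

**Lemma 2.5** *Let $A\succeq0$ have diagonal entries at least $\phi_0$ and off-diagonal entries at most $a$ in absolute value. Suppose $0<\delta_0<t<\max_{k\ne i}|A_{ki}|$, and let $\mathcal J=\{k\ne i:|A_{ki}|>t-\delta_0\}$. If $2a^2|\mathcal J|<\delta_0\phi_0$, then every solution $c_i$ of (1) is non-zero and supported on $\mathcal J$.*

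### 2.3 The Largest Entry Inside a Cluster

Let $\omega$ be one coordinate of a uniform unit vector in $\mathbb R^d$, and let $g$ be an independent standard normal. Define

$$M=\sup_{J(u)\le\log m}\Big\{u+s\sqrt{2\log m-2J(u)}\Big\},\qquad\pi(y)=m\,\mathbb P(|\omega+sg|\ge y).$$

**Lemma 2.6** *We have $M\asymp\zeta$. The ratio $M/(2s\sqrt{\log N})$ has $\liminf>1$ if $q<1$, and $\limsup<1$ if $q>1$. There is a constant $C_1$ such that, for each fixed $\delta\in(0,1)$,*

$$N^{\beta\delta-o(1)}\le\pi((1-\delta)M)\le N^{C_1\delta+o(1)},\qquad\pi((1+\delta)M)\le N^{-\beta\delta+o(1)}.$$

Apply Lemma 2.4 with $\mathcal I=\{i\}$. Given $\alpha_i$, the variables $G_{ki}+sg_{ki}$, for the other points $k$ of the same cluster, are i.i.d. Their tails are within constant factors of those of $\omega+sg$. So Lemma 2.6 describes the within-cluster entries of each column of $A$.

### 2.4 Success Below the Threshold

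**Proof of Theorem 1.1(a)** Fix $\delta\in(0,1/8)$ such that $4C_1\delta<1/5$ and $(2+\delta)s\sqrt{\log N}\le(1-4\delta)M$ for large $N$. Apply Lemma 2.4 to every singleton. With probability tending to one, the following hold for all $i$.

- All $|g_{ki}|$ are at most $(2+\delta)\sqrt{\log N}$, by a union bound. By (5) and (A3), every entry of $A$ joining two clusters is then below $\kappa(1-3\delta)M$ in absolute value.
- Within the cluster of $i$, at least one of the $|G_{ki}+sg_{ki}|$ reaches $(1-\delta)M$, and at most $N^{1/4}$ of them reach $(1-4\delta)M$. These counts are conditionally binomial, so by Lemma 2.6 each claim fails with probability $\exp(-N^{\Omega(1)})$.

Take $t=\kappa(1-2\delta)M$ and $\delta_0=\kappa\delta M$. By (5), the set $\mathcal J$ of Lemma 2.5 lies in the cluster of $i$ and has at most $N^{1/4}$ elements, and $t<\max_{k\ne i}|A_{ki}|$. By (3) and (4),

$$a^2|\mathcal J|\lesssim\zeta^2N^{1/4}\ll\zeta b\lesssim\delta_0\phi_0.$$

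Lemma 2.5 gives the SDP. □

### 2.5 Failure Above the Threshold

As in [Wai09] and [WX16], we solve the problem restricted to the correct support and then test (6). Here the test must fail for every $t$, although all entries of $A$ are dependent.

**Proof of Theorem 1.1(b)** Let $\Theta=2\kappa s\sqrt{\log N}$. By Lemma 2.6, we can fix $\delta>0$ with $\kappa(1+2\delta)M\le(1-2\delta)\Theta$ for large $N$.

*Step 1: the SDP forces $t$ to be small.* By (5) and Lemma 2.6, with probability tending to one, $|A_{k1}|\le\kappa(1+2\delta)M$ for all $k\ne1$ in the cluster of point $1$. By (7), the SDP then requires

$$t\le(1-2\delta)\Theta.\tag{8}$$

*Step 2: the restricted solutions are small.* Let $T$ be the cluster of $i$. For $t\ge0$, let $c_i(t)$ minimize $t\|c\|_1+\frac12(e_i-c)^\top A(e_i-c)$ over vectors supported on $T\setminus\{i\}$. By Lemma 2.3(3), whp $A_{TT}\succeq I$, so the minimizer is unique. If $A_{TT}\succeq I$ fails, set $c_i(t)=0$.

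Compare $c=c_i(t)$ with the zero vector. Lemma 2.3(3) and (4) give

$$(\phi-o(b))(1+\|c\|^2)+\tfrac\kappa4\|Y(e_i-c)\|^2\le A_{ii}=\phi+O(1).$$

Since $\phi\gtrsim b$ and $\sigma^2\gtrsim b$, it follows that

$$\sup_{i,t}\|c_i(t)\|_*=o(1).\tag{9}$$

Subtracting the optimality conditions at $t$ and $t'$, and using monotonicity of the subgradient of $\|\cdot\|_1$, also gives

$$\|c_i(t)-c_i(t')\|\le\sqrt N\,|t-t'|.\tag{10}$$

*Step 3: independent chances of violating (6).* Let $\mathcal I$ be the union of $\lceil L/\log L\rceil$ clusters. Then $|\mathcal I|=o(N)$ and $|\mathcal I|=N^{1-o(1)}$. For $i\in\mathcal I$, the vector $c_i(t)$ lies in $\mathcal K$ and is $\mathcal F$-measurable. Hence

$$a_{ji}(t)=\big(P_{\mathcal K}A(e_i-c_i(t))\big)_j$$

is $\mathcal F$-measurable too.

Let $t$ range over a grid of mesh $N^{-2}$ in $[0,\Theta]$. By Lemma 2.4 and (9), with probability tending to one,

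$$\big(A(e_i-c_i(t))\big)_j=a_{ji}(t)+\kappa s\,g_{ji}+o(\zeta)\tag{11}$$

for all grid points $t$, all $i\in\mathcal I$ and all $j\notin\mathcal I$.

A centered interval has the largest Gaussian measure among its translates. So, whatever the values of the shifts,

$$\mathbb P\Big(\max_{i,j}|a_{ji}(t)+\kappa s\,g_{ji}|\le(1-\delta)\Theta\ \Big|\ \mathcal F\Big)\le\Big(1-N^{-2(1-\delta)^2-o(1)}\Big)^{N^{2-o(1)}}=e^{-N^{\Omega(1)}}.$$

Take a union bound over the grid. By (4) and (10), moving $t$ to the nearest grid point changes the left side of (11) by $O(\zeta/N)$. Therefore, with probability tending to one,

$$\max_{i\in\mathcal I,\,j\notin\mathcal I}\big|\big(A(e_i-c_i(t))\big)_j\big|>(1-2\delta)\Theta\qquad\text{for all }t\in[0,\Theta].$$

A solution with the SDP would satisfy (8) and would have $c_i=c_i(t)$ for every $i$. The last display then contradicts (6). □

## 3 Numerical Values

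The values below come from closed forms, not from simulation. For the semicircle law, $\mathbb E\xi_+=4/(3\pi)$ and $\mathbb E\xi_+^2=1/2$. Clipping therefore has

$$\operatorname{Var}(\xi_+)=\frac12-\frac{16}{9\pi^2},\qquad\mathbb E[\xi\xi_+]=\frac12\qquad(\gamma=0).$$

For $\gamma\ge4$, the only negative part of $\mu_\gamma$ is an atom of mass $1-1/\gamma$ at $-\gamma^{-1/2}$. Hence

$$\operatorname{Var}(\xi_+)=1-\frac{(\gamma-1)(2\gamma-1)}{\gamma^3},\qquad\mathbb E[\xi\xi_+]=1-\frac{\gamma-1}{\gamma^2}.$$

The table gives the ratio $\sigma_*/\sigma_0$ of the clipped threshold to the uncorrected one.

| $\lim N/n$ | Few subspaces ($\beta>1/2$) | Many subspaces ($\beta<1/2$) |
|---|---|---|
| 0 | 1.3297 | 0.9403 |
| 4 | 1.1045 | 0.9956 |
| 10 | 1.0480 | 0.9997 |

## 4 Technical Details

Let $Q$ be the projection onto the column space of $Y$.

**Proof of Lemma 2.1** We have $\underline CI/d\preceq\mathbb E\alpha_k\alpha_k^\top\preceq\overline CI/d$ and $m/d=N^{\beta+o(1)}$. By the matrix Chernoff bound [Tro12], the eigenvalues of $\sum_{k\in T}\alpha_k\alpha_k^\top$ have order $m/d$ for every cluster $T$. This remains true if one term is deleted. By (A2), $V$ is the row space of the block-diagonal matrix formed by the $\alpha_k$, and item 1 follows.

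In item 2, let $T$ be the cluster of $j$. The projection has squared length

$$\alpha_j^\top\Big(\sum_{k\in T\setminus\mathcal I}\alpha_k\alpha_k^\top\Big)^{-1}\alpha_j\lesssim d/m.$$

Moreover, $Y$ maps it to the unit vector $y_j$, and $\sigma\to\infty$.

For item 3, let $j$ and $k$ lie in clusters $\ell$ and $\ell'$, and condition on $\alpha_j$. Concentration on the sphere and the density bound give $|G_{jk}|\lesssim\zeta\|U_\ell^\top U_{\ell'}\|$ whp.

Item 4 is automatic if $\gamma_N\ge1/9$. Otherwise use $X^\top X\succeq Z^\top(I-Q)Z$. An $(n-r)\times N$ standard Gaussian matrix has smallest singular value at least $\sqrt n-1.4\sqrt N$ whp. Hence $X^\top X\succeq(\sigma^2-2.8b)I$. □

**Proof of Lemma 2.2** Put $F=bh(H)$, so that $\mathbb E[A\mid Y]=\tau I+G+\mathbb E[F\mid Y]$. The law of $X^\top X$ depends on $Y$ only through $G$. Hence $\mathbb E[F\mid Y]$ commutes with every orthogonal matrix that commutes with $G$. It is therefore diagonal in the basis $(w_a)$ and scalar on $V^\perp$. This gives

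$$\mathbb E[A\mid Y]=\phi I+\bar G,\qquad\bar G=\sum_{a\le r}\kappa_a\theta_aw_aw_a^\top$$

for some numbers $\kappa_a$.

The difference $H-H_0$ has rank at most $2r=o(N)$, so the spectral law of $H$ also tends to $\mu_\gamma$. Taking the trace over $V^\perp$ gives $\phi=\tau+b(\mathbb Ef(\xi)+o(1))$. Since $f$ is monotone and not constant on the support, the lower bound on $\tau$ gives $\phi\gtrsim b$.

It remains to find $\kappa_N\to\kappa$ and $c_0>0$ with

$$\max_a|\kappa_a-\kappa_N|\le N^{-c_0}.\tag{12}$$

Indeed, Cauchy–Schwarz then gives $|\bar G_{jk}-\kappa_NG_{jk}|\le N^{-c_0}\sqrt{G_{jj}G_{kk}}=o(\zeta)$, and the other claims follow.

*The case $\beta>1/2$.* Since $\|F\|\lesssim b$, we have $|\kappa_a-1|\lesssim b/\theta_a=N^{1/2-\beta+o(1)}$. So (12) holds with $\kappa_N=1$.

*The case $\beta<1/2$.* Rotate rows and columns so that $Y=\sum_{a\le r}\sqrt{\theta_a}\,e_ae_a^\top$. Let $\mathcal R_\vartheta$ be a one-parameter group of isometries of $\mathbb R^{n\times N}$ with generator $\Omega$. Then $\mathcal R_\vartheta X$ has the law of $\mathcal R_\vartheta Y+Z$. Differentiating the Gaussian density gives the standard identity

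$$\frac{d}{d\vartheta}\Big|_{\vartheta=0}\mathbb E\,\Phi(\mathcal R_\vartheta X)=\frac n{\sigma^2}\,\mathbb E\big[\Phi(X)\langle Z,\Omega Y\rangle\big].$$

Fix $a\le r$, a column $k>r$ and a row $p>r$. First rotate columns $a,k$, with $\Phi=F_{ak}$. Then rotate rows $a,p$, which leaves $F$ unchanged, with $\Phi=F_{ak}X_{pk}$. In both cases $\Phi(\mathcal R_\vartheta X)$ is a trigonometric polynomial in $\vartheta$, so $h$ need not be smooth. We obtain

$$\mathbb E[F_{aa}-F_{kk}]=\frac{n\sqrt{\theta_a}}{\sigma^2}\,\mathbb E[F_{ak}X_{ak}],\qquad\mathbb E[F_{ak}X_{ak}]=\frac{n\sqrt{\theta_a}}{\sigma^2}\,\mathbb E[F_{ak}Z_{pa}Z_{pk}].$$

Average over $p$, and put $S_{ak}=\sum_{p>r}Z_{pa}Z_{pk}$. This gives the exact formula

$$\kappa_a=1+\frac{\mathbb E[F_{ak}S_{ak}]}{\epsilon^2(1-r/n)}.\tag{13}$$

Define $\kappa_N$ by replacing $F$ with $F^0=bh(H_0)$ in (13). By symmetry, it does not depend on $a$.

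We use the following theorem of Aleksandrov and Peller [AP10]: if $h$ is Hölder continuous of order $1/2$, then $\|h(B)-h(B')\|\le C_h\|B-B'\|^{1/2}$ for all symmetric $B,B'$, with $C_h$ independent of the dimension. Our $h$ qualifies because it is bounded and Lipschitz. Since $\mathbb E\|QZ\|\lesssim b/\sigma$,

$$\mathbb E\|H-H_0\|\le\frac{\|G\|+2\|Y\|\,\mathbb E\|QZ\|}{b}\lesssim\frac m{db}+\frac{\sqrt{m/d}}\sigma=N^{-\Omega(1)}.$$

The columns $k>r$ are exchangeable, so

$$\mathbb E(F-F^0)_{ak}^2\le\frac{\mathbb E\|F-F^0\|^2}{N-r}\le\epsilon^2N^{-\Omega(1)}.$$

As $\mathbb ES_{ak}^2\le\epsilon^2$, Cauchy–Schwarz proves (12).

To identify the limit, note that $\mathbb E(F^0_{ak})^2\lesssim b^2/N=\epsilon^2$ and $\mathbb E(b(H_0)_{ak}-S_{ak})^2=\epsilon^2r/n$. Hence

$$\kappa_N=1+(1+o(1))N\,\mathbb E[h(H_0)_{12}(H_0)_{12}]+o(1).$$

By permutation symmetry,

$$(N-1)\,\mathbb E[h(H_0)_{12}(H_0)_{12}]=\tfrac1N\mathbb E\operatorname{tr}(H_0h(H_0))-\mathbb E[h(H_0)_{11}(H_0)_{11}].$$

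The last term is $O(N^{-1/2})$. The first tends to $\mathbb E[\xi h(\xi)]$, with uniform integrability supplied by $\frac1N\mathbb E\operatorname{tr}H_0^2=O(1)$. Thus $\kappa_N\to1+\mathbb E[\xi h(\xi)]=\mathbb E[\xi f(\xi)]$. □

**Proof of Lemma 2.3** Write $W=W_0+Y^\top Z+Z^\top Y$, where

$$W_0=(Z^\top Z-\sigma^2I)+(F-\mathbb E[F\mid Y]).$$

We claim that for fixed unit vectors $u,w$ and $1\le z\le10N$,

$$\mathbb P(|u^\top W_0w|>C\epsilon\sqrt z)\le4e^{-z}.\tag{14}$$

For the first summand this is Bernstein's inequality, since $N=O(n)$.

For the second, consider the even function $\varphi(y)=bh((y^2-\sigma^2)/b)$. It is constant for $y^2\ge\sigma^2+Cb$, so it is $O(\sigma)$-Lipschitz. The matrix $F$ is the lower diagonal block of $\varphi$ applied to $\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$. A Lipschitz function of a symmetric matrix is Lipschitz in Frobenius norm with the same constant. Hence $u^\top Fw$ is an $O(\sigma)$-Lipschitz function of $X$. Gaussian concentration, at scale $\sigma\cdot\sigma/\sqrt n=\epsilon$, gives (14).

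For general $u,w$, the term $u^\top Y^\top Zw$ is Gaussian with standard deviation $\epsilon\|Yu\|\|w\|/\sigma$. This proves item 1.

Applying (14) over nets gives, whp, $\|W_0\|\lesssim b$ and $\|(W_0)_{TT}\|\lesssim\epsilon\sqrt m=o(b)$ for each cluster $T$. Item 2 follows from $P_\perp Y^\top=0$ and $\|QZ\|\lesssim b/\sigma$.

For item 3, let $Q_T$ project onto the subspace containing cluster $T$, and let $Z_T$ consist of the columns in $T$. Whp $\|Q_TZ_T\|^2\lesssim\sigma^2m/n=b\sqrt{\gamma_N}/L=o(b)$. So for $u$ supported on $T$,

$$2|\langle Yu,Zu\rangle|\le\tfrac\kappa4\|Yu\|^2+o(b)\|u\|^2.$$

Combine this with $\bar G\succeq\frac\kappa2G$ and the bound on $(W_0)_{TT}$. □

**Proof of Lemma 2.4** Given $Y$, the law of $A$ is invariant under conjugation by orthogonal maps that fix $V$ pointwise. Those that fix $\mathcal K$ pointwise also preserve $P_{\mathcal K}AP_{\mathcal K}$.

*Item 1.* Given $\mathcal F$ and its length, the vector $P_{\mathcal M}Au$ has a uniform direction in $\mathcal M$, and $\dim\mathcal M\sim N$. Since $\mathbb E[A\mid Y]u\in\mathcal K$, its length is at most $\|P_\perp Wu\|\lesssim b\|u\|_*$. Each coordinate is therefore whp $O(b\|u\|_*\sqrt{\log N/N})=O(\zeta\|u\|_*)$.

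*Item 2.* Let $R$ be the compression of $A-\phi I$ to $V^\perp$. By Lemma 2.3(2), $\|R\|\lesssim b$ whp. By interlacing and Lemma 2.2, the spectral law of $R/b$ tends to the law of $f(\xi)-\mathbb Ef(\xi)$. So, outside an event of probability $o(1)$ determined by the eigenvalues of $R$,

$$\|R\|\lesssim b,\qquad\frac{\operatorname{tr}R}{N-r}=o(b),\qquad\frac{\operatorname{tr}R^2}{N-r}=(v+o(1))b^2.$$

Given its eigenvalues, $R$ has Haar-distributed eigenvectors. Let $\mathcal K_0=\mathcal K\cap V^\perp$. Then $V^\perp=\mathcal K_0\oplus\mathcal M$ and $\dim\mathcal K_0\le|\mathcal I|=o(N)$. Concentration on the sphere and a net of $\mathcal K_0$ show that, whp, the compressions to $\mathcal K_0$ satisfy

$$\|R_{\mathcal K_0}\|=o(b),\qquad\|(R^2)_{\mathcal K_0}-vb^2I\|=o(b^2).$$

The block $B=P_{\mathcal M}A|_{\mathcal K_0}$ has $B^\top B=(R^2)_{\mathcal K_0}-(R_{\mathcal K_0})^2$. Hence $\|(B^\top B)^{1/2}-b\sqrt v\,I\|=o(b)$ whp.

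We now compare a Haar frame with a Gaussian one, in the spirit of [Jia05]. By invariance, $B=O(B^\top B)^{1/2}$, where $O:\mathcal K_0\to\mathcal M$ is a uniform isometry. Given $Y$, it is independent of $\mathcal F$ and $B^\top B$.

Let $D$ be an independent copy of $(\Gamma_0^\top\Gamma_0)^{1/2}$, for a standard Gaussian map $\Gamma_0:\mathcal K_0\to\mathcal M$. Then $OD$ is a standard Gaussian map given $\mathcal F$, and whp $\|D-\sqrt N\,I\|=o(\sqrt N)$. Using fresh randomness, extend $OD$ to an $N\times N$ standard Gaussian matrix $\Gamma$, independent of $\mathcal F$, with $P_{\mathcal M}\Gamma|_{\mathcal K_0}=OD$. Set $g_{ji}=\Gamma_{ji}$.

For $i\in\mathcal I$ we have $P_\perp e_i\in\mathcal K_0$. Recall that $\kappa s=\epsilon\sqrt v$. For $j\notin\mathcal I$, the difference $(P_{\mathcal M}Ae_i)_j-\kappa s\,g_{ji}$ is a sum of three terms, each $o(\zeta)$ whp.

- The first is $(P_{\mathcal M}APe_i)_j$. Apply item 1 and Lemma 2.1(2).
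- The second is $e_j^\top O\big[(B^\top B)^{1/2}-\epsilon\sqrt vD\big]P_\perp e_i$. The bracket has norm $o(b)$ and is independent of $O$, so the argument of item 1 applies.
- The third is $\epsilon\sqrt v\,(e_j^\top P_{\mathcal M}\Gamma P_\perp e_i-\Gamma_{ji})$. It is Gaussian with standard deviation at most $\epsilon\sqrt v(\|P_{\mathcal K}e_j\|+\|Pe_i\|)=o(\epsilon)$.

This proves the first half of (5). For the second half, Lemmas 2.1(2), 2.2 and 2.3(1) give

$$(P_{\mathcal K}Ae_i)_j=\bar G_{ji}+(P_{\mathcal K}e_j)^\top We_i=\kappa G_{ji}+o(\zeta).\qquad\square$$

**Proof of Lemma 2.5** Let $c$ solve (1) restricted to the support $\mathcal J$. Identity (7) holds for this problem too. Since $\delta_0<a$, the hypothesis gives $2a|\mathcal J|\le\phi_0$. Therefore

$$a\|c\|_1\ge c^\top Ac\ge\Big(\frac{\phi_0}{|\mathcal J|}-a\Big)\|c\|_1^2\ge\frac{\phi_0}{2|\mathcal J|}\|c\|_1^2.$$

Thus $a\|c\|_1\le2a^2|\mathcal J|/\phi_0<\delta_0$, and $|(A(e_i-c))_k|<t$ for all $k\notin\mathcal J\cup\{i\}$. So $c$ solves (1). All solutions share the same vector $Ac$, so by (6) they all vanish outside $\mathcal J$. The zero vector violates (6). □

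**Proof of Lemma 2.6** The denominator $E(u)$ in (2) lies between $(2-\sqrt2)\sqrt{\log N}$ and $2\sqrt{\log N}$. Also,

$$M-2s\sqrt{\log N}=\sup_uE(u)\Big(\frac u{E(u)}-s\Big).$$

With $s=\sqrt q\,s_*$, this gives the claims about the ratio. The admissible $u$ have supremum of order $\min\{1,\sqrt{\log N/d}\}$. This gives both the order of $s_*$ in Remark 1.1 and $M\asymp\zeta$.

Next, for $0\le u<1$,

$$d^{-1}e^{-J(u)}\le\mathbb P(|\omega|\ge u)\le e^{-J(u)}.\tag{15}$$

This is trivial for $d=1$. For $d\ge2$, the density of $|\omega|$ is proportional to $(1-x^2)^{(d-3)/2}$. Inserting a factor $x$ in the tail integral gives the lower bound $\mathbb E|\omega|\,e^{-J(u)}$, and $\mathbb E|\omega|\ge1/d$. The substitution $x^2=u^2+(1-u^2)z^2$ gives the upper bound.

Define

$$\Lambda(y)=\inf_{0\le u<1}\Big\{J(u)+\frac{(y-u)_+^2}{2s^2}\Big\}.$$

Uniformly for $0\le y\le2M$, we have $\pi(y)=m\,e^{-\Lambda(y)}N^{o(1)}$. For the lower bound, intersect the events $\{|\omega|\ge u\}$ and $\{sg\operatorname{sgn}\omega\ge y-u\}$, and use (15). For the upper bound, split $[0,y]$ into $O(\sqrt{\log N})$ intervals of length $s$. The event that $|\omega|$ lies in a given interval, or beyond the last one, contributes at most $2e^{-\Lambda(y)+y/s}$ to the probability. Here $y/s=O(\sqrt{\log N})$.

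The function $\Lambda$ is convex, with $\Lambda(0)=0$ and $\Lambda(M)=\log m$. On $[0,M]$ its slope is at most $M/s^2$. Hence

$$\log m-\delta M^2/s^2\le\Lambda((1-\delta)M)\le(1-\delta)\log m,\qquad\Lambda((1+\delta)M)\ge(1+\delta)\log m.$$

Since $M^2/s^2=O(\log N)$, the bounds on $\pi$ follow. □

**Proof of Proposition 1.1** Any $A\succeq0$ whose entries are within half the tolerances of those of $G$ lies in $\mathfrak S$.

(a) Take $i,j$ in different clusters, and put $A=G+\frac\Delta2(e_i+e_j)(e_i+e_j)^\top$. Suppose $c$ is a non-zero solution for $i$, supported on its cluster. By (7), $t\le\max_{k\ne l}|G_{kl}|$. Comparison with the zero vector gives $\|Y(e_i-c)\|\le1$. Therefore $(A(e_i-c))_j\ge\Delta/2-\chi>t$, which contradicts (6).

(b) Let points $1,2$ lie on the first of the two lines, and points $3,4$ on the second. After changing signs, $G_{12}=1$ and $G_{13}=G_{14}=G_{23}=G_{24}=\chi$. Put $\delta=\min\{\Delta,1\}/2$. Let $A$ agree with $G$, except that

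$$A_{11}=10/\Delta',\qquad A_{22}=A_{33}=A_{44}=1+\Delta'/2,\qquad A_{13}=A_{31}=\chi+\delta.$$

The hypothesis gives $\Delta'>20$, so these changes are within half the tolerances. The off-diagonal part of the first column has squared norm less than $5$. The Schur complement of $A_{11}$ is therefore positive semidefinite, and $A\in\mathfrak S$.

For point $2$, the only candidate solution supported on its cluster is $c=(1-t)(\Delta'/10)e_1$. It has

$$(A(e_2-c))_3=\chi-(\chi+\delta)(1-t)\Delta'/10<-1<-t,$$

which contradicts (6). □

## 5 Concluding Remarks

Under (A1)–(A3), clipping moves the Gaussian noise threshold by an explicit constant, and the direction of the move reverses near $L=\sqrt N$. For $\beta<1/2$, Corollary 1.1 rules out any gain from the corrections of Definition 1.2. These are statements about the SDP of program (1), for $\sigma$ within a constant factor of the threshold. They do not bound the clustering error of arbitrary algorithms.

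Theorem 1.1 does not cover bounded $L$, the case $N\gg n$, or the critical exponent $\beta=1/2$. Its converse uses one value of $\lambda$ for all points. Formula (13) does not depend on $\beta$, and it may be a starting point for the critical case. The exact threshold of clipping with missing entries also remains open, because the rotation invariance behind Lemmas 2.2 and 2.4 is lost there.
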